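# Turn Order in Gradient Descent-Ascent: Near-optimal Local Convergence Requires Periodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

On strongly convex-strongly concave games with condition number $\kappa$, alternating gradient descent-ascent has local complexity $O(\kappa)$, against $\Theta(\kappa^2)$ for simultaneous updates. We ask which other orders of play keep this speedup when one player moves at a time, always with a fresh gradient. We prove that a deterministic order has complexity $O(\kappa)$ if and only if it is periodic outside a set of density zero and the turn passes with positive frequency. Every aperiodic ergodic order loses a factor of order $\log\kappa$ for arbitrarily large $\kappa$. Orders of positive entropy obey an exact threshold: for nondecreasing $\Lambda$, complexity $O(\kappa\Lambda(\kappa))$ is attainable if and only if $\int^\infty d\kappa/(\kappa\Lambda(\kappa))<\infty$. Finally, choosing each mover by a coin toss costs $\Theta(\kappa^2)$, while reshuffling the two players in every round costs $\Theta(\kappa^{4/3})$.

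## 1 INTRODUCTION

Gradient descent-ascent (GDA) is the basic method for $\min_x\max_y f(x,y)$, and its speed depends on how the two updates are scheduled. For strongly convex-strongly concave (SCSC) games, Zhang et al. (2022) showed that alternating updates (Alt-GDA) converge locally with complexity $O(\kappa)$. This matches the coarse lower bound for first-order methods (Azizian et al., 2020), whereas simultaneous updates (Sim-GDA) need $\Theta(\kappa^2)$. The usual intuition is that an alternating player responds to the opponent's latest move.

Strict alternation is only one way of taking turns. GAN training often gives one player several consecutive steps (Arjovsky et al., 2017). One can also choose the mover at random (Sebbouh et al., 2022), or reshuffle the players so that neither always leads. Gradients are equally fresh in all these schemes. Which of them keep the speedup? To our knowledge, this question has not been studied.

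**Our contributions.** We show that freshness does not suffice, and that the speedup is governed by periodicity.

1. We characterize the deterministic turn orders with complexity $O(\kappa)$ (Theorem 2). In particular, the rate of Alt-GDA extends to every periodic pattern containing both players.
2. We prove a logarithmic gap between periodic and aperiodic ergodic orders (Theorem 3).
3. We determine exactly which complexity bounds are compatible with positive entropy (Theorem 4). The construction shows that Theorem 3 is sharp up to a factor $(\log\log\kappa)^{1+\epsilon}$.
4. We find the complexity $\Theta(\kappa^{1+1/(2k+1)})$ for a family of random orders that begins with coin tossing and reshuffling (Theorem 5).

The upper bounds hold in every dimension. The lower bounds use only scalar games and allow a separately tuned constant step size for each player. All proofs are in Appendix A.

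## 2 PRELIMINARIES

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Re,\Im$ for real and imaginary parts. The relations $\lesssim$ and $\asymp$ hide constants that never depend on $\kappa$ or the dimension.

### 2.1 Two-player Minimax Games

Local rates are defined by linearizing at the equilibrium. We therefore normalize the smoothness constant to one and consider
$$f(x,y)=\tfrac12x^\top Ax+x^\top By-\tfrac12y^\top Cy,\qquad \mu I\preceq A,C\preceq I,\quad \|B\|\le1, \tag{1}$$
with $\kappa=1/\mu\ge4$. We write $z=(x,y)$.

### 2.2 Gradient Descent-Ascent with a Turn Order

A *turn order* is a sequence $w=(w_t)_{t\ge0}$ of letters $\mathsf X$ and $\mathsf Y$, possibly random. Given step sizes $\alpha,\beta>0$, turn $t$ performs
$$x\leftarrow x-\alpha\nabla_xf(x,y)\ \text{ if }w_t=\mathsf X,\qquad y\leftarrow y+\beta\nabla_yf(x,y)\ \text{ if }w_t=\mathsf Y .$$
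Alt-GDA is $\mathsf{XYXY}\cdots$. A *run* is a maximal stretch of equal letters, and a *handover* is a time $t$ with $w_{t+1}\ne w_t$. An *ergodic order* is a stationary ergodic random order, and its *entropy* is its entropy rate.

### 2.3 Local Convergence Rates

Write $z_T=\Phi_Tz_0$. We say that $(\alpha,\beta)$ *achieves rate* $r>0$ if, for each game (1),
$$\limsup_{T\to\infty}T^{-1}\log\|\Phi_T\|\le-r\quad\text{almost surely.}$$
The *complexity* $N_w(\kappa)$ is the infimum of $1/r$ over achievable rates, or $\infty$ if there are none. It is nondecreasing in $\kappa$. The order stays fixed as $\kappa$ grows, while the step sizes are retuned. For periodic orders this is the usual worst-case spectral radius criterion.

The scalar games with $B=0$ and $A=C\in\{1,\mu\}$ show that achieving rate $r$ requires
$$\kappa r/2\le\alpha,\beta\le2. \tag{2}$$
In particular, $N_w(\kappa)\ge\kappa/4$ for every order.

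### 2.4 Revisiting Bilinear Games

On a scalar bilinear game, with $s$ equal to step size times coupling, turn $t$ applies $M_t=M_{w_t}$, where
$$M_{\mathsf X}(s)=\begin{bmatrix}1&-s\\0&1\end{bmatrix},\qquad M_{\mathsf Y}(s)=\begin{bmatrix}1&0\\s&1\end{bmatrix}.$$
We will use the Thue–Morse blocks $W_0^+=\mathsf Y$, $W_0^-=\mathsf X$ and $W_{k+1}^\pm=W_k^\pm W_k^\mp$, played from left to right. In the coordinate $\zeta=x+iy$, the block $W_k^\pm$ acts by $\zeta\mapsto a_k\zeta\pm b_k\bar\zeta$, where
$$a_0=1+\tfrac{is}2,\quad b_0=\tfrac{is}2,\qquad a_{k+1}=a_k^2-|b_k|^2,\quad b_{k+1}=b_k(a_k-\bar a_k).$$
These are polynomials in $s$, and for real $s$ the substitution $s\mapsto-s$ conjugates them. By induction, as $s\to0$,
$$|a_k|^2-|b_k|^2=1,\qquad a_k=1+i2^{k-1}s+O(s^2),\qquad |b_k|\asymp|s|^{k+1}. \tag{3}$$

## 3 NEAR-OPTIMAL LOCAL CONVERGENCE AND PERIODICITY

On bilinear games, Alt-GDA conserves a perturbed energy (Bailey et al., 2020). It is natural to use such an energy as a Lyapunov function for (1). The difficulty is that $A$ and $C$ need not respect the singular vectors of $B$. Bounding the resulting cross terms by Cauchy–Schwarz forces a step size of order $\kappa^{-1/2}$. Our first result removes this loss by estimating the cross terms along a whole trajectory.

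**Theorem 1.** *Let all runs of $w$ have length at most $\ell$. Let $P_t(s)$, $|s|\le s_0\le1$, be real symmetric $2\times2$ matrices, possibly depending on all of $w$, such that:*

- *their diagonal entries are even in $s$ and their off-diagonal entries are odd;*
- *$P_t(0)=P^\circ$ for a fixed diagonal matrix $P^\circ\succeq I$;*
- *their $C^3$ norms are at most $K$.*

*Put $R_t=M_t^\top P_{t+1}M_t-P_t$. There are $c,K'>0$, depending only on $\ell,s_0,K$, with the following property. If $0<\eta\le c$ and*
$$\mathbb E[R_t(s)\mid w_0,\dots,w_{t-1}]\preceq(c\eta/\kappa)I\qquad\text{for all }t\text{ and }|s|\le\eta, \tag{4}$$
*then with $\alpha=\beta=\eta$, every game (1) satisfies $\mathbb E|z_T|^2\le K'e^{-c\eta T/\kappa}|z_0|^2$. Hence $N_w(\kappa)=O(\kappa/\eta)$.*

A periodic order has an exactly conserved energy, so it tolerates a step size independent of $\kappa$. Almost no other order does. Call a deterministic order *essentially periodic* if its handovers have positive lower density and, for some $p\ge1$, the set $\{t:w_{t+p}\neq w_t\}$ has density zero.

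**Theorem 2.** *If a deterministic order $w$ is essentially periodic, then $N_w(\kappa)=\Theta(\kappa)$. Otherwise $N_w(\kappa)/\kappa\to\infty$.*

**Remark 1.** Give player $x$ a share $\vartheta\in(0,1)$ of the turns as evenly as possible, so that $w_t=\mathsf X$ exactly when $\lfloor(t+1)\vartheta\rfloor>\lfloor t\vartheta\rfloor$. By Theorem 2, the complexity is $O(\kappa)$ if and only if $\vartheta$ is rational.

## 4 ACCELERATION WITHOUT PERIODICITY

Theorem 2 does not say how much an aperiodic order must lose. For ergodic orders there is a gap.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that every ergodic order that is not almost surely periodic satisfies*
$$\limsup_{\kappa\to\infty}\frac{N_w(\kappa)}{\kappa\log\kappa}\ge c_0 .$$

The reason is that stability makes the order predictable. If step size $\eta$ is stable, then the last $e^{O(1/\eta)}$ turns determine the next one, except with probability $e^{O(1/\eta)}\kappa^{-2/9}$.

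This suggests that an order which keeps making random choices should be slow. In fact the necessary loss is barely more than logarithmic, and we can identify it exactly.

**Theorem 4.**

*(a) Every ergodic order of positive entropy satisfies $\int_4^\infty d\kappa/N_w(\kappa)<\infty$.*

*(b) Let $\Lambda:[4,\infty)\to[1,\infty)$ be nondecreasing with $\int_4^\infty d\kappa/(\kappa\Lambda(\kappa))<\infty$. Then some ergodic order of positive entropy has $N_w(\kappa)=O(\kappa\Lambda(\kappa))$.*

**Corollary 1.** *An ergodic order of positive entropy with complexity $O(\kappa\log\kappa\,(\log\log\kappa)^p)$ exists if and only if $p>1$.*

The order in (b) is a concatenation of the blocks $W_8^\pm$. At least one sign in every three may be chosen freely, even by an adversary. A feedback rule, which does not depend on $\kappa$ or on the game, chooses the remaining signs to cancel the effect of the free ones on slow rotations.

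## 5 EXACT RATES FOR RANDOM SHUFFLING

Simple random orders have no such feedback and lose a power of $\kappa$. The *level-$k$ shuffle* concatenates blocks $W_k^\pm$ with independent uniform signs. Level 0 tosses a coin for each turn. Level 1 plays $\mathsf{XY}$ or $\mathsf{YX}$ in each round, and level 2 plays $\mathsf{XYYX}$ or $\mathsf{YXXY}$.

**Theorem 5.** *For each fixed $k\ge0$, the level-$k$ shuffle has $N_w(\kappa)=\Theta(\kappa^{1+1/(2k+1)})$.*

The first three levels cost $\kappa^2$, $\kappa^{4/3}$ and $\kappa^{6/5}$. Coin tossing thus has the complexity of Sim-GDA, although it never uses a stale gradient.

## 6 RELATED WORK

The closest work is Zhang et al. (2022), whose $O(\kappa)$ bound is the period-two case of Theorem 2, with explicit constants. Lee et al. (2024) proved a global $O(\kappa^{3/2})$ bound for Alt-GDA and a tight quadratic bound for Sim-GDA. Alternation in bilinear games is studied by Gidel et al. (2019), Bailey et al. (2020) and Nan et al. (2025). Shugart and Altschuler (2025) accelerate GDA with time-varying, partly negative step sizes, which lie outside our model. Rosca et al. (2021) study repeated updates by backward error analysis, and Sebbouh et al. (2022) give upper bounds for a randomly chosen mover in a nonconvex setting. None of these works classifies turn orders.

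Our lower bounds adapt ideas from spectral theory. Inequality (8) below is a finite-horizon form of the inequality of Kotani (1984); see also Simon (1983) and Minami (1986). For Schrödinger operators with finitely valued potentials, the link between vanishing Lyapunov exponents and periodicity is due to Kotani (1989). Finite-memory prediction appears in the oracle theorem of Remling (2011), and the reduction of deterministic sequences to stationary ones in Krüger (2010).

Theorem 3 is a nonlinear counterpart of a theorem of Borichev et al. (2017) on deep zeros of spectral measures, and its last step is their argument. Theorem 4(a) parallels Szegő's criterion for determinism. We recall a related logarithmic-integral criterion in Kotani's theory and do not claim that principle as new. The work needed here is to make these arguments quantitative, and valid under the damping that strong convexity introduces.

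The lower bound in Theorem 5 follows the perturbative method of Pastur and Figotin (1992). The feedback rule in Theorem 4(b) is a nonlinear version of one-bit sigma-delta modulation (Daubechies and DeVore, 2003; Güntürk, 2003). Its filter is an infinite product of the kind used in the Denjoy–Carleman theorem.

## 7 CONCLUSION

With constant step sizes, the near-optimal local rate of Alt-GDA belongs, among deterministic orders, exactly to the essentially periodic ones. Random orders can come within a slightly superlogarithmic factor of it, but independent shuffles lose a power of $\kappa$. Our results concern linearized dynamics and orders chosen independently of the iterates. We leave open whether an aperiodic ergodic order, necessarily of zero entropy, can attain $O(\kappa\log\kappa)$.

## A Technical Proofs

### A.1 Proof of Theorem 1

Constants here depend only on $\ell,s_0,K$. After adding uncoupled coordinates and taking an SVD, we may assume that $B$ is square and diagonal. Put $S=\eta B$. Let $d_t=Ax_t$ on $\mathsf X$-turns and $d_t=Cy_t$ on $\mathsf Y$-turns, and let $\hat d_t$ be $(d_t,0)$ or $(0,d_t)$ accordingly. Then
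$$z_{t+1}=M_t(S)z_t-\eta\hat d_t .$$
Fix $T$ and define
$$\mathcal E=\sum_{t<T}\langle\hat d_t,z_t\rangle\ \ge\ \sum_{t<T}|d_t|^2,\qquad \Delta=\eta\sqrt{\mathcal E}+|z_0|+|z_T| .$$

**Lemma 1.** *Let $\eta\le1/2$, and let $\varphi$ be 1-Lipschitz on $[-\eta,\eta]$ with $\varphi(0)=0$. Summing over the $\mathsf X$-turns $t<T$,*
$$\sum|A^{1/2}\varphi(S)x_t|^2\lesssim\Delta^2\ \text{ if $\varphi$ is even},\qquad \sum|A^{1/2}\varphi(S)y_t|^2\lesssim\Delta^2\ \text{ if $\varphi$ is odd}.$$
*The same holds over the $\mathsf Y$-turns with $(A,x,y)$ replaced by $(C,y,x)$.*

*Proof.* The idea is to replace $S$ by an operator that acts on time and hence commutes with $A$. Extend $\varphi$ by constants outside $[-\eta,\eta]$, so that $|\varphi|\le\eta$.

Split the first $T$ turns into runs $j=1,\dots,J$ of lengths $l_j$. Let $p_j$ be the idle player's variable during run $j$. Let $p_0$ be the first mover's initial value and $p_{J+1}$ the last mover's final value. With $\epsilon_j=-1$ on $\mathsf X$-runs and $\epsilon_j=1$ on $\mathsf Y$-runs,
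$$\frac{\epsilon_j(p_{j+1}-p_{j-1})}{l_j}=Sp_j-\frac{\epsilon_j\eta}{l_j}\sum_{t\in\text{run }j}d_t .$$
Let $\mathcal D$ be the operator on $p=(p_1,\dots,p_J)$ given by the left side, with $p_0$ and $p_{J+1}$ replaced by zero. Since $\epsilon_{j+1}=-\epsilon_j$, it is self-adjoint for the norm $\|p\|^2=\sum l_j|p_j|^2$. The display gives $\|(\mathcal D-S)p\|\le\Delta$. The operators $\mathcal D$ and $S$ commute, so diagonalizing them simultaneously gives
$$\|\varphi(S)p-\varphi(\mathcal D)p\|\le\Delta .$$

Let $p^x$ be the restriction of $p$ to the $\mathsf Y$-runs; its entries are values of $x$. The operator $\mathcal D$ exchanges the two types of run. Thus $\varphi(\mathcal D)p^x$ is the restriction of $\varphi(\mathcal D)p$ to the $\mathsf Y$-runs if $\varphi$ is even, and to the $\mathsf X$-runs if $\varphi$ is odd. Every $\mathsf Y$-run is followed by an $\mathsf X$-turn or ends at $T$, so
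$$\|A^{1/2}\varphi(\mathcal D)p^x\|^2\le\eta^2\|A^{1/2}p^x\|^2\le\eta^2\ell(\mathcal E+|z_T|^2)\lesssim\Delta^2 .$$
This proves the odd case, and gives $\|A^{1/2}\varphi(S)p^x\|\lesssim\Delta$ in the even case.

To finish the even case, consider an $\mathsf X$-turn $t$ preceded by $m<\ell$ turns of its run $j$. Then
$$x_t=p_{j-1}-mSy_t-\eta(d_{t-m}+\dots+d_{t-1}).$$
The first term has just been bounded, using $|p_0|\le\Delta$ when $j=1$. The second is covered by the odd case for $s\varphi(s)$. The third contributes $O(\eta^2\mathcal E)$. The argument for $\mathsf Y$-turns is symmetric. ∎

Let $V_t=\langle z_t,P_t(S)z_t\rangle$. With all matrices evaluated at $S$,
$$V_{t+1}-V_t=\langle z_t,R_tz_t\rangle-2\eta\langle\hat d_t,P^\circ z_t\rangle-2\eta\langle\hat d_t,(P_{t+1}M_t-P^\circ)z_t\rangle+\eta^2\langle\hat d_t,P_{t+1}\hat d_t\rangle .$$
The entries of $P_{t+1}M_t-P^\circ$ vanish at zero and are bounded in $C^3$. They are even on the diagonal and odd off it. Multiply them by a fixed smooth even cutoff and expand in Fourier series. On $|s|\le s_0/2$ they take the forms
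$$\sum_{m\ge1}c_m(t)\frac{\cos ms-1}{m}\quad\text{or}\quad\sum_{m\ge1}c_m(t)\frac{\sin ms}{m},\qquad\sup_t|c_m(t)|\lesssim m^{-2}.$$
Applying Cauchy–Schwarz and Lemma 1 for each $m$ gives
$$\sum_{t<T}|\langle\hat d_t,(P_{t+1}M_t-P^\circ)z_t\rangle|\lesssim\sqrt{\mathcal E}\,\Delta .$$
For small $\eta$, Young's inequality now yields
$$V_T-V_0\le\sum_{t<T}\langle z_t,R_tz_t\rangle-\eta\mathcal E+O(\eta)(|z_0|^2+|z_T|^2).$$
Also $V_T\ge|z_T|^2/2$. Each player waits at most $\ell$ turns, so $\mu\sum_{t<T}|z_t|^2\le(\ell+1)(\mathcal E+|z_T|^2)$.

The same estimates hold from any starting time $t_0$. Put $e_t=\mathbb E|z_t|^2$. Since $z_t$ is determined by $w_0,\dots,w_{t-1}$, condition (4) with small $c$ gives
$$e_T+\eta\mu\sum_{t_0\le t<T}e_t\lesssim e_{t_0}\qquad(t_0\le T).$$
In particular $e_T\lesssim e_t$ for all $t\le T$, and therefore $\eta\mu(T-t_0)e_T\lesssim e_{t_0}$. So $e_t$ halves every $O(\kappa/\eta)$ turns. The almost sure rate follows from Markov's inequality and Borel–Cantelli. ∎

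### A.2 Tools for the Lower Bounds

Constants in this subsection are absolute. Take a scalar game with $A=C=\mu$, and divide $x$ by $\sqrt\alpha$ and $y$ by $\sqrt\beta$. The two moves become
$$\begin{bmatrix}\theta_{\mathsf X}&-s\\0&1\end{bmatrix},\quad\begin{bmatrix}1&0\\s&\theta_{\mathsf Y}\end{bmatrix},\qquad s=\sqrt{\alpha\beta}\,B, \tag{5}$$
where $\theta_{\mathsf X}=1-\alpha\mu$ and $\theta_{\mathsf Y}=1-\beta\mu$ lie in $[1-2/\kappa,1]$ by (2). We call the case $\theta_{\mathsf X}=\theta_{\mathsf Y}=1$ *undamped*.

We allow complex $s$ and $z$. The *ratio* of $z$ is $u=-x/y$. Its *active ratio* is $u$ on an $\mathsf X$-turn and $-1/u$ on a $\mathsf Y$-turn. Each turn maps the active ratio by $U\mapsto\theta U+s$. Hence, for $\Im s\ge0$, forward steps preserve the upper half-plane and backward steps preserve the lower one. We use the chordal distance
$$\chi(u,v)=\frac{|u-v|}{\sqrt{(1+|u|^2)(1+|v|^2)}},$$
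which is invariant under $u\mapsto-1/u$.

**Lemma 2.** *Let $\Im s\ge\delta$ with $0<\delta\le1$. After the same $n\ge2$ undamped turns, any two ratios from the upper half-plane are within chordal distance $\delta^{-4}n^{-1/2}$. The same holds backward in the lower half-plane.*

*Proof.* The quantity $D=|u-\tilde u|/\sqrt{\Im u\,\Im\tilde u}$ is invariant under $u\mapsto-1/u$, never increases, and is at least $2\chi$.

After a run of length $l$, both active ratios have imaginary part at least $l\delta$. Their negative reciprocals therefore lie in a disc of diameter $1/(l\delta)$ tangent to $\mathbb R$ at zero. So $\chi\le1/(l\delta)$ at that time, and $D\le1/(l\delta^2)$ after the first turn of the next run. This proves the claim if some run has length at least $\sqrt n$.

Otherwise there are $J>\sqrt n$ runs. Every run after the first starts with imaginary parts at most $1/\delta$, so its first turn divides $D$ by at least $1+\delta^2$. Hence $D\le\delta^{-2}(1+\delta^2)^{2-J}\le\delta^{-4}/(J-1)$, and $\chi\le\delta^{-4}/J$. Negating the ratios turns backward steps into forward ones. ∎

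For a two-sided sequence $w$ and $\Im s>0$, define
$$m^-(s)=\lim_{n\to\infty}\frac{u-i}{u+i},\qquad m^+(s)=\lim_{n\to\infty}\frac{v+i}{v-i}.$$
Here $u$ is the ratio at time 0 of the undamped solution with ratio $i$ at time $-n$, and $v$ is that of the solution with ratio $-i$ at time $n$. Both fractions are 2-Lipschitz with respect to $\chi$ on their half-planes. By Lemma 2, the limits exist, are analytic in $s$, are continuous in $w$, and have modulus at most 1.

The function $m^-$ depends only on the past $(w_t)_{t<0}$, and $m^+$ only on the future $(w_t)_{t\ge0}$. At $s=3i$, the active ratio of the backward solution just before turn 0 has imaginary part at most $-3$. Consequently,
$$|m^+(3i)-1|\le\tfrac12\ \text{ if }w_0=\mathsf X,\qquad|m^+(3i)+1|\le\tfrac12\ \text{ if }w_0=\mathsf Y. \tag{6}$$

A *limit law* of a deterministic order is a subsequential weak limit of the empirical distribution of its first $T$ shifts, after any extension to negative times. It is stationary. The limit law of an ergodic order is its two-sided law.

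**Lemma 3.** *Let $\nu$ be a limit law of $w$, let $0<\eta\le\kappa/(8N_w(\kappa))$, and put $\delta=\kappa^{-1/9}$. Then*
$$\mathbb E_\nu\int_{-\eta/2}^{\eta/2}\big|m^-(\sigma+i\delta)-\overline{m^+(\sigma+i\delta)}\big|^3d\sigma\lesssim\kappa^{-2/9}/\eta .$$

*Proof.* Choose step sizes achieving rate $1/(2N_w(\kappa))$. By (2), $\eta\le1/2$ and $\sqrt{\alpha\beta}\ge2\eta$. For the product $\Phi_T$ of the matrices (5), put
$$F_T(s)=\tfrac12(1,-i)\,\Phi_T(s)\,(1,i)^\top,\qquad h_T^\theta=T^{-1}\log|F_T|,$$
and write $h_T$ in the undamped case. Then $\limsup_Th_T^\theta(s)\le0$ for almost every $s\in[-2\eta,2\eta]$. For an ergodic order, Fubini's theorem lets us fix a realization with this property whose empirical distributions converge to $\nu$.

Let $z_t$ be the solution with $z_0=(1,i)$, and $\tilde z_t$ the solution with $\tilde z_T=(1,-i)$. Their ratios $u_t$ and $v_t$ lie in the upper and lower half-planes when $\Im s\ge0$. Thus the polynomial $F_T=-\frac12y_T(u_T+i)$ has no zeros in $\Im s\ge0$, and $h_T^\theta$ is the Poisson integral of its boundary values. These are at most $\log(1+|s|)$. In the undamped case they are nonnegative, because $4|F_T|^2=\|\Phi_T\|_{\rm Frob}^2+2\ge4$ on $\mathbb R$.

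Let $U_t,V_t$ be the active ratios of the two solutions just after turn $t$, and $U_t^0$ that of $z$ just before it. The row vector multiplying the $t$-th factor of $F_T$ annihilates $\tilde z_{t+1}$. Differentiating that factor therefore contributes $1/(U_t-V_t)$ to $\partial_s\log F_T$, and $U_t^0/(U_t-V_t)$ to the derivative in $\theta_{w_t}$.

**Removing the damping.** Let $s=\sigma+i\delta_1$ with $|\sigma|\le\eta$ and $\delta_1=\kappa^{-1/3}$. Every run starts with an active ratio of modulus at most $1/\delta_1$. After $m$ turns of the run, with $g=1+\theta+\dots+\theta^{m-1}$, we have
$$|U_t^0|\le1/\delta_1+|s|g,\qquad\Im U_t\ge\delta_1\max(1,g).$$
Hence $|U_t^0/(U_t-V_t)|\le3\delta_1^{-2}$. Integrating in $\theta$ gives $|h_T(s)-h_T^\theta(s)|\le6/(\kappa\delta_1^2)=6\delta_1$. By the Poisson formula and the reverse Fatou lemma,
$$\limsup_Th_T^\theta(s)\lesssim\delta_1\int_\eta^\infty\frac{\log(1+\xi)}{\xi^2}\,d\xi\lesssim\delta_1/\eta .$$
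Thus $\limsup_T\int_{-\eta}^\eta h_T(\sigma+i\delta_1)\,d\sigma\lesssim\delta_1$. If $\delta_1\le\eta$, the Poisson kernel of height $\delta_1$ centered in $[-\eta,\eta]$ gives that interval mass at least $1/4$. Since $h_T\ge0$, we obtain
$$\limsup_T\int_{-\eta}^\eta h_T(\sigma)\,d\sigma\lesssim\kappa^{-1/3}. \tag{7}$$
If $\delta_1>\eta$, then (7) follows from $h_T(\sigma)\le|\sigma|$.

**Comparing past and future.** Now take the undamped system at $s=\sigma+i\delta$. Put $\hat U_t=U_t-i\delta/2$ and $\hat V_t=V_t-i\delta/2$, and let $p_t=\Im\hat U_t$ and $\tilde p_t=-\Im\hat V_t$.

The quantity $Q_t=|y_t|^2\Im u_t=|x_t|^2\Im(-1/u_t)$ satisfies $Q_0=1$ and $Q_T\le|F_T|^2$. Moreover,
$$\log\frac{Q_{t+1}}{Q_t}=\log\frac{p_t+\delta/2}{p_t-\delta/2}\ge\frac\delta{p_t}.$$
So $2Th_T\ge\delta\sum_t1/p_t$. Since $|F_T|=\frac12|\det(z_t,\tilde z_t)|$ for every $t$, the same argument run backward gives $2Th_T\ge\delta\sum_t1/\tilde p_t$. The derivative formula gives $T\partial_\delta h_T=\sum_t(p_t+\tilde p_t)/|\hat U_t-\hat V_t|^2$. Combining these,
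$$4\Big(\frac{h_T}\delta-\partial_\delta h_T\Big)\ge\frac1T\sum_t\Big(\frac1{p_t}+\frac1{\tilde p_t}\Big)\frac{|\hat U_t-\overline{\hat V_t}|^2}{|\hat U_t-\hat V_t|^2}\ge\frac1T\sum_t\chi\big(\hat U_t,\overline{\hat V_t}\big)^3. \tag{8}$$
The first step uses $|\hat U-\hat V|^2-|\hat U-\overline{\hat V}|^2=4p\tilde p$. The second uses $\chi\le1/|\hat U|+1/|\hat V|$ and $|\hat U-\hat V|^2\le(1+|\hat U|^2)(1+|\hat V|^2)$.

The function $h_T/\delta-\partial_\delta h_T$ is the convolution of $h_T|_{\mathbb R}$ with $2\delta^2/(\pi(\xi^2+\delta^2)^2)$, a kernel of mass $1/\delta$. By (7) and $h_T(\xi)\le|\xi|$, its integral over $|\sigma|\le\eta/2$ has upper limit $O(\kappa^{-1/3}/\delta+\delta^2/\eta)=O(\kappa^{-2/9}/\eta)$.

Finally, $\chi(u_{t+1},\bar v_{t+1})\le\chi(\hat U_t,\overline{\hat V_t})+\delta$. By Lemma 2, the fractions $(u_t-i)/(u_t+i)$ and $(v_t+i)/(v_t-i)$ approach $m^-$ and $m^+$ of the $t$-th shift of $w$, uniformly as $\min(t,T-t)\to\infty$. Passing to the limit law proves the claim. ∎

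**Lemma 4.** *There is an absolute constant $K_0$ with the following property. In the setting of Lemma 3, let $0<\tau\le e^{-K_0/\eta}$ and $n\ge\tau^{-10}$. Then some function of $w_{-n},\dots,w_{-1}$ equals $w_0$, except with $\nu$-probability $O(\kappa^{-2/9}\eta^{-1}\tau^{-4})$.*

*Proof.* Call a sequence good if the integral in Lemma 3 is at most $\tau^4$. By Markov's inequality, the other sequences have the stated probability.

The function $m^--\overline{m^+}$ is harmonic and bounded by 2. For a good sequence, the Poisson formula above the line $\Im s=\delta$ and Jensen's inequality bound it by $\tau+6\tau/\eta$ on the segment
$$\Gamma=[-\eta/4,\eta/4]+i(\delta+\tau).$$
Suppose two good sequences share $w_{-n},\dots,w_{-1}$. By Lemma 2, their functions $m^-$ differ by at most $2\tau$ on $\Gamma$. So their functions $m^+$ differ by at most $16\tau/\eta$ there.

In the half-plane $\Im s>\delta+\tau$, the segment $\Gamma$ has harmonic measure at least $c\eta$ seen from $3i$. By the two-constants theorem, the functions $m^+$ differ at $3i$ by at most $2(8\tau/\eta)^{c\eta}$. This is less than 1 when $K_0$ is large. By (6), the two sequences have the same $w_0$. ∎

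### A.3 Proof of Theorem 2

**Periodic orders.** Let $w$ have period $p$, with $n_{\mathsf X},n_{\mathsf Y}\ge1$ letters of each kind per period. Put $\Pi_t=M_{t+p-1}\cdots M_t$, and let $P_t(s)$ be the matrix of the quadratic form $z\mapsto\det(z,\Pi_tz)/s$. Its entries are polynomials with the required parities, and $P_t(0)=\mathrm{diag}(n_{\mathsf Y},n_{\mathsf X})$. Since $\Pi_{t+1}M_t=M_t\Pi_t$ and $\det M_t=1$, we have $R_t=0$. Theorem 1 gives $\|\Phi_T\|\le K_pe^{-c_pT/\kappa}$, with a step size and constants depending only on $p$.

**Essentially periodic orders.** Use the same step size, and cut the order before each time $t+p$ with $w_{t+p}\ne w_t$. This splits the first $T$ turns into $o(T)$ pieces, each a prefix of a $p$-periodic sequence. A piece with only one letter has norm at most $1+\kappa$. The other pieces obey the bound above, and their total length is at least the number of handovers minus $o(T)$. Hence $N_w(\kappa)=O(\kappa)$. The matching lower bound is (2).

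**The converse.** Suppose $N_w(\kappa)\le K\kappa$ along a sequence $\kappa\to\infty$. Fix $\eta=1/(8K)$, and fix $\tau$ and $n$ as in Lemma 4.

For any limit law $\nu$, the prediction error tends to zero along this sequence. There are finitely many predictors with memory $n$, so one is exact almost surely. The window of $n$ letters then evolves by a map on a set of size $2^n$, and by stationarity it lies on a cycle. Thus $\nu(w_0\ne w_p)=0$ for $p=(2^n)!$. This holds for every limit law, so $\{t:w_{t+p}\ne w_t\}$ has density zero.

It remains to count handovers. Fix one such $\kappa$, and step sizes with $\sqrt{\alpha\beta}\ge\eta$ achieving a rate $r>0$. Suppose the first $T$ turns form $J_T$ runs. Each run of (5) is a triangular matrix with off-diagonal entry $\pm gs$, where $g\ge1$. So some entry of $\Phi_T(s)$ is a polynomial of degree $J_T$ whose leading coefficient has modulus at least 1.

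Since $\int_{-\eta}^\eta\log|s-\xi|\,ds\ge2\eta\log(\eta/e)$ for every $\xi\in\mathbb C$,
$$\frac1{2\eta}\int_{-\eta}^\eta\log\|\Phi_T(s)\|\,ds\ge-J_T\log(e/\eta).$$
The reverse Fatou lemma gives $\liminf J_T/T\ge r/\log(e/\eta)>0$. ∎

### A.4 Proof of Theorem 3

Let $c_0=1/(1440K_0)$, and suppose $N_w(\kappa)\le c_0\kappa\log\kappa$ for all large $\kappa$. For large $n$, apply Lemma 4 with
$$\kappa=n^{18},\qquad\eta=\frac1{8c_0\log\kappa},\qquad\tau=n^{-1/10}=e^{-K_0/\eta}.$$
By stationarity, $w_n$ equals a function of $w_0,\dots,w_{n-1}$ except with probability $O(n^{-18/5}\log n)$.

These errors are summable. So for some $n_0$, with positive probability all predictions from time $n_0$ onward are correct. This event contains at most $2^{n_0}$ sequences, so the law of $w$ has an atom. By Poincaré recurrence the atom is a periodic sequence, and by ergodicity its orbit has full measure. ∎

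### A.5 Proof of Theorem 4(a)

Put $\eta(\kappa)=\kappa/(8N_w(\kappa))\le1/2$, and suppose $\int_4^\infty\eta(\kappa)\,d\kappa/\kappa=\infty$. We show that the entropy is zero.

For large $k$, let $K_k=\sup\{\kappa:\eta(\kappa)\ge2^{-k}\}$. Since $\eta\le\sum_{k\ge1}2^{-k}\mathbf 1[\eta\ge2^{-k}]$, the series $\sum2^{-k}\log K_k$ diverges. Choose $\kappa_k\ge\min(K_k/2,e^{2^k})$ with $\eta(\kappa_k)\ge2^{-k}$. Then
$$\sum_k2^{-k}\log\kappa_k=\infty .$$
This remains true after discarding all $k$ with $\kappa_k<2^{100k}$, which we do. Put $\delta_k=\kappa_k^{-1/9}\le2^{-11k}$ and $I_k=[2^{-k-2},2^{-k-1}]$.

Draw a past and two conditionally independent futures, and let $F=(m^+-\tilde m^+)/2$. The two sequences share $m^-$. By Lemma 3, the average of $|F|^3$ over $I_k+i\delta_k$ has expectation $O(4^k\kappa_k^{-2/9})$. By Markov's inequality and Borel–Cantelli, this average is almost surely at most $\kappa_k^{-1/9}$ for all large $k$. Jensen's inequality then gives
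$$\sum_k\int_{I_k}-\log|F(\sigma+i\delta_k)|\,d\sigma=\infty. \tag{9}$$

We claim that (9) forces $F\equiv0$. Otherwise, since $|F|\le1$, the canonical factorization of bounded analytic functions gives
$$-\log|F(s)|=c\,\Im s+\int_{\Im\xi\ge0}\mathcal K(s,\xi)\,d\rho(\xi),\qquad\int\frac{d\rho(\xi)}{1+|\xi|^2}<\infty .$$
Here $\rho$ is a positive measure, and $\mathcal K=(\Im\xi)^{-1}\log|(s-\bar\xi)/(s-\xi)|$, extended by its limit to real $\xi$. This kernel is at most $2\Im s/|s-\xi|^2$, and its integral over any horizontal line is at most $2\pi$.

Fix $\xi$. At most four indices $k$ have $\Re\xi\in[2^{-k-3},2^{-k}]$. For every other $k$, the integral of $\mathcal K(\cdot,\xi)$ over $I_k+i\delta_k$ is $O(2^k\delta_k)$. Summing over $k$ gives $O(1)$, and $O(|\xi|^{-2})$ when $|\xi|\ge2$. So the left side of (9) is finite, a contradiction.

Hence $F\equiv0$ almost surely. By (6), two conditionally independent copies of $w_0$ agree almost surely. Thus $w_0$ is a function of the past, and the entropy is zero. ∎

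### A.6 Proof of Theorem 4(b)

Constants here may depend on $\Lambda$. Write $a=a_8$ and $b=b_8$. We choose signs $q_n=\pm1$ and play the blocks $W_8^{q_n}$. All runs then have length at most 2.

**Transporting an energy.** For $|\gamma|<1$, let $Q_\gamma(\zeta)=|\zeta-\gamma\bar\zeta|^2/(1-|\gamma|^2)$. Using $|a|^2-|b|^2=1$, direct substitution gives
$$Q_{\gamma^\sharp}(a\zeta+qb\bar\zeta)=Q_\gamma(\zeta),\qquad\gamma^\sharp=\frac{a\gamma+qb}{q\bar b\gamma+\bar a}.$$
Put $\lambda(s)=a(-s)/a(s)$, which equals $\bar a/a$ for real $s$, and put $\omega=1-\lambda$. By (3), $\omega$ is an analytic coordinate near $s=0$. So $|b/a|^2=\psi(\omega)$ for a function $\psi$ analytic near zero, with $\psi(\omega)=O(\omega^{18})$. Its Taylor coefficients are real, because $s\mapsto-s$ conjugates $\omega$ and fixes $|b/a|^2$. Writing $\gamma=(b/a)\phi$, the transport rule becomes
$$\phi^\sharp=\frac1\lambda\cdot\frac{\phi+q}{1+q\psi(\omega)\phi}. \tag{10}$$
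We will follow this rule up to an error that is very flat at $s=0$, while keeping $\phi$ under control.

**The filter.** The hypothesis on $\Lambda$ gives $\sum_{j\ge1}1/\Lambda(2^{j+1})<\infty$. Let $r_j$ be proportional to $1/\Lambda(2^{j+1})$, with $\sum r_j=r$ a small constant. For $\Re\omega\ge0$, define
$$G(\omega)=\prod_{j\ge1}\frac{\omega}{\omega+r_j},\qquad g(\omega)=\omega(1-G(\omega)).$$
Each factor has modulus at most $\min(1,|\omega|/r_j)$ and lies within $r_j/|\omega|$ of 1. Also $g'=1-G-G\sum_jr_j/(\omega+r_j)$. Hence, uniformly in $r$,
$$|g|\le\min(2|\omega|,r),\qquad|g'|\lesssim\min(1,r/|\omega|),\qquad|G|\le2^{-j}\ \text{ if }|\omega|\le r_j/2. \tag{11}$$

Regard these as functions of $\lambda=1-\omega$ on the disc $\Omega=\{|\lambda+1|<2\}$, which contains the unit disc. On $\partial\Omega$ we have $|\lambda|^2=1+|\omega|^2/2$, so
$$|\lambda|-1\ge|\omega|^2/8. \tag{12}$$
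Write $F[m]$ for the $m$-th Taylor coefficient of a function $F$ at $\lambda=0$. By (11), $g'$ has norm $O(\sqrt r)$ in $L^2$ of the unit circle. Cauchy–Schwarz and Parseval give $\sum_{m\ge0}|g[m]|\lesssim\sqrt r$. Define
$$H=\frac{\omega-g}{1-g[0]}=\frac{\omega G}{1-g[0]}.$$
Then $H[0]=1$ and $|H|\le8$ on $\Omega$. The coefficients of $H-(1-\lambda)$ have absolute sum $O(\sqrt r)$.

**The feedback rule.** Start from $\phi_0=0$ and write $c_n=\phi_n[0]$. If $|c_n|\le1$, the sign $q_n$ is *free*. Otherwise $q_n=-\operatorname{sign}c_n$. Then set
$$\hat\phi_n=\frac{\phi_n+q_n}{1+q_n\psi(g)\phi_n},\qquad v_n=\hat\phi_n[0],\qquad\phi_{n+1}=\frac{\hat\phi_n-v_nH}{\lambda}. \tag{13}$$
We claim that for small $r$, whatever the free signs, each $\phi_n$ is analytic in $\Omega$, is continuous on $\overline\Omega$, has real coefficients, and satisfies
$$|\phi_n|\le\frac{26}{|\lambda|-1}\ \text{ on }\partial\Omega\setminus\{1\},\qquad|c_n|\le\frac94. \tag{14}$$

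Assume this up to index $n$. By (12) and the maximum principle, $|\omega^2\phi_n|\le208$ on $\overline\Omega$. By (11), $|\psi(g)|\lesssim r^{12}|\omega|^6$. So the denominator of $\hat\phi_n$ has modulus at least $1/2$, and $e_n=\hat\phi_n-\phi_n-q_n$ satisfies $|e_n|\lesssim r^{12}|\omega|^2$. Cauchy's formula on $\partial\Omega$ and (12) give
$$\sum_{m\ge0}\max_{j\le n}|e_j[m]|\lesssim r^{12}\oint_{\partial\Omega}\frac{|\omega|^2}{|\lambda|-1}\,|d\lambda|\lesssim r^{12}.$$
The sign rule gives $|c_n+q_n|\le2$. For small $r$ we therefore have $|e_n|\le1$ and $|v_n|\le3$.

The numerator of $\phi_{n+1}$ vanishes at $\lambda=0$, so $\phi_{n+1}$ is analytic. On $\partial\Omega$ we have $|\phi_{n+1}|\le(|\phi_n|+26)/|\lambda|$, which preserves the first bound in (14). Unrolling the recursion $\phi_{n+1}[m]=\phi_n[m+1]+e_n[m+1]-v_nH[m+1]$ yields
$$c_{n+1}=\sum_{m=1}^{n+1}\big(e_{n+1-m}[m]-v_{n+1-m}H[m]\big)=v_n+O(\sqrt r)=c_n+q_n+O(\sqrt r).$$
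Fix $r$ so that the last error is at most $1/4$. Then $|c_{n+1}|\le9/4$, which closes the induction. A forced sign lowers $|c_n|$ by at least $3/4$, so at least one of any three consecutive signs is free.

**Applying Theorem 1.** Put $\gamma_n(s)=(b/a)\phi_n(\lambda(s))$ for small real $s$. A point of the unit circle has distance at least $|\omega|^2/4$ from $\partial\Omega$. Cauchy's estimates give $|\phi_n^{(m)}|\lesssim|\omega|^{-2-2m}$ there for $m\le3$. Since $b=O(s^9)$, we get $|\gamma_n^{(m)}(s)|\lesssim|s|^{7-2m}$. Thus the $\gamma_n$ are uniformly bounded in $C^3$ on a fixed interval, and $\gamma_n(0)=0$. Also $\gamma_n(-s)=\overline{\gamma_n(s)}$.

Let $P_t$ be the matrix of $Q_{\gamma_n}$ when $t$ starts block $n$. At all other times put $P_t=M_t^\top P_{t+1}M_t$. These matrices satisfy the three hypotheses of Theorem 1 with $P^\circ=I$, and $R_t=0$ except at block starts. At a block start, compare (10) with (13) and use $|\psi(\omega)-\psi(g)|\lesssim|\omega|^{18}|G|$. This gives
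$$\|R_t(s)\|\lesssim|\gamma_{n+1}-\gamma_n^\sharp|\lesssim|s|^{10}|G(\omega)| .$$

For $2^{j+1}\le\kappa<2^{j+2}$, take $\eta=c'r_j$ with $c'$ a small constant. By (11), $|G|\le2^{-j}\le4/\kappa$ for $|s|\le\eta$, so (4) holds. Moreover $\eta\gtrsim1/\Lambda(\kappa)$. Theorem 1 applies to every shift of every sequence produced by the rule, and gives
$$\|\Phi_T\|\le K\exp\!\big(-cT/(\kappa\Lambda(\kappa))\big)$$
with uniform constants.

This bound concerns finite words, so it holds on the closure of the set of all these shifts. That closure is a subshift of topological entropy at least $(\log2)/768$, since each block has length 256. By the variational principle, it carries an ergodic measure of positive entropy. ∎

### A.7 Proof of Theorem 5

Constants here depend on $k$. Write $a=a_k$ and $b=b_k$.

**Upper bound.** For $k=0$ and $\alpha=\beta=\eta$,
$$\mathbb E\big[|z_{t+1}|^2\mid z_t=z\big]=|z|^2-\eta(x^\top Ax+y^\top Cy)+\tfrac{\eta^2}2|\nabla f(z)|^2\le(1-\eta\mu+2\eta^2)|z|^2 .$$
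Taking $\eta=\mu/4$ gives $N_w(\kappa)=O(\kappa^2)$.

For $k\ge1$, runs have length at most 2. Put $P_t=I$ at block starts and $P_t=M_t^\top P_{t+1}M_t$ elsewhere. The average of $|a\zeta\pm b\bar\zeta|^2$ over the two signs is $(1+2|b|^2)|\zeta|^2$. So the left side of (4) is either zero or $2|b|^2I\preceq O(\eta^{2k+2})I$. Theorem 1 applies with $\eta=c'\kappa^{-1/(2k+1)}$.

**Lower bound.** Suppose $(\alpha,\beta)$ achieves rate $r>0$. Put $\epsilon=\max(\alpha,\beta)/\kappa\le2/\kappa$. Consider (5) with $s=\min(s_1,\sqrt{\alpha\beta})$, where $s_1$ is a small constant and $\kappa$ is large.

Let $\zeta_n\neq0$ be the iterate after $n$ blocks, and put $\xi_n=\bar\zeta_n/\zeta_n$. Then
$$\zeta_{n+1}=a\zeta_n\big(1+q_n(b/a)\xi_n\big)(1+O(\epsilon)).$$
The sign $q_n$ is independent of $\xi_n$. Averaging over it gives
$$\mathbb E\log\Big|\frac{\zeta_{n+1}}{\zeta_n}\Big|=\frac{|b|^2}2-\frac12\Re\Big(\frac{b^2}{a^2}\,\mathbb E\xi_n^2\Big)+O(|b|^4+\epsilon),$$
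$$\mathbb E\xi_{n+1}^2=(\bar a/a)^2\,\mathbb E\xi_n^2+O(|b|^2+\epsilon).$$
By (3), $|1-(\bar a/a)^2|\asymp s$. Summing the second relation shows that the Cesàro means of $\mathbb E\xi_n^2$ are asymptotically $O((|b|^2+\epsilon)/s)$. Since $|b|^2/s\lesssim s_1$, the first relation gives
$$\liminf_n n^{-1}\mathbb E\log|\zeta_n|\ge|b|^2/4-O(\epsilon).$$

The increments of $\log|\zeta_n|$ are bounded, so almost sure convergence and the reverse Fatou lemma make the left side nonpositive. Hence $s^{2k+2}\lesssim\epsilon$. For large $\kappa$ this forces $s=\sqrt{\alpha\beta}$, and so
$$\min(\alpha,\beta)^{2k+1}\le\frac{(\alpha\beta)^{k+1}}{\max(\alpha,\beta)}\lesssim\frac1\kappa .$$
By (2), $1/r\ge\kappa/(2\min(\alpha,\beta))\gtrsim\kappa^{1+1/(2k+1)}$. ∎
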